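# A Short Proof of the Instance-dependent Sample Complexity Bound for Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a discounted constrained Markov decision process (CMDP) from a generative model. Jiang and Ye (2024) give an instance-dependent $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ sample complexity bound for finding a policy that is $\varepsilon$-optimal and $\varepsilon$-feasible in expectation. We give a short proof that covers every instance, degenerate or not, and removes the logarithms from the leading term. Its elements are: i) an exact penalty, used to eliminate actions and tighten constraints; ii) the observation that failed eliminations certify a ball around an optimal solution; and iii) one quadratic drift inequality. Our lower-order term uses a different gap from theirs, and we show that no algorithm attains their bound uniformly with the original gaps. The same ball also yields an $O(\log^2(1/\varepsilon))$ bound.

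**Key words:** constrained MDP, reinforcement learning, linear programming, problem-dependent bound

## 1. Introduction

Many applications of reinforcement learning require a policy to earn reward while respecting safety or resource budgets. CMDPs (Altman 1999) are the standard model for such problems. In the worst case, learning a CMDP to accuracy $\varepsilon$ takes order $1/\varepsilon^2$ samples. On a fixed instance one can do better, provided that performance is averaged over the samples.

The main theorem of Jiang and Ye (2024, Theorem 4) states that the number of samples needed is

$$
O\left(\frac{|\mathcal S||\mathcal A|\log(1/\varepsilon)}{\min\{\delta_1^2,\delta_2^2,\sigma_0^2\}}+\frac{m^7\log(1/\xi)}{\xi(\sigma^*)^3(1-\gamma)}\cdot\frac{\log^2(1/\varepsilon)}{\varepsilon}\right). \tag{1}
$$

Here $m$, $\xi$ and $\sigma^*$ are the size, the smallest variable and the smallest singular value of an optimal basis of the underlying linear program (LP). The gaps $\delta_1,\delta_2,\sigma_0$ are recalled in Section 7.2, and we read all logarithmic factors as at least one. Their proof combines primal and dual sensitivity estimates, rank tests, a stopping-time analysis of adaptive resolving, and a conversion of approximate occupancy measures into policies.

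### 1.1. Main Results and Contributions

We prove the bound

$$
O\left(\frac{\kappa\,|\mathcal S||\mathcal A|\log(1/\varepsilon)}{\Delta^2}+\frac{m^{7/2}}{\xi(\sigma^*)^2(1-\gamma)}\cdot\frac1\varepsilon\right), \tag{2}
$$

where $\Delta$ is a gap that is positive for every instance and $\kappa$ is an explicit polynomial factor (Theorem 3). The leading term is at most the leading term of (1). Hence (1) holds, with an absolute constant, on every instance and for all $\varepsilon$ below an explicit threshold (Corollary 1).

The proof needs none of the four steps listed above. We work with policies throughout, so the flow equations always hold exactly and nothing has to be converted. A greedy rule replaces resolving, and its analysis consists of expanding a square.

Our statement differs from the original in two respects, and both changes are needed.

- **The algorithm is different.** On degenerate instances the original basis procedure can return an infeasible point, even from exact data (Remark 1).
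- **The lower-order term uses $\Delta$, which can be smaller than $\min\{\delta_1,\delta_2,\sigma_0\}$.** Read as a bound that is uniform over instances and over $\varepsilon$, (1) is false for every algorithm. Proposition 1 gives two-state instances on which all its coefficients stay bounded and $\Omega(1/\varepsilon^2)$ samples are required.

**Extension to a polylogarithmic bound.** A different second phase needs only $O(\log^2(1/\varepsilon))$ samples, with no dependence on $\xi$ or $\sigma^*$ (Theorem 4).

### 1.2. Further Related Work

The two-phase design and the permanent elimination of actions are due to Jiang and Ye (2024), who build on Li et al. (2021). Later work applies resolving to function approximation (Jiang, Ye and Zong 2025) and to matrix games (Jiang and Zhang 2026). The former assumes non-degeneracy and, like us, uses a gap that accounts for infeasibility.

Our greedy rule is that of Blackwell (1956), which Miryoosefi et al. (2019) applied to constrained reinforcement learning. Its $1/T$ rate for an interior target is known from herding (Chen et al. 2010, Bach et al. 2012). The closest use is by Gupta (2024), who replaces resolving by greedy tracking on an optimal basis of a known, non-degenerate LP. Flajolet and Jaillet (2015) use related load balancing for bandits with knapsacks.

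We also borrow exact penalties (Zangwill 1967), the simulation lemma (Kearns and Singh 2002), barycentric spanners (Awerbuch and Kleinberg 2008) and iterative refinement (Wilkinson 1963). Our contribution is to obtain the interior condition from the elimination itself, for an unknown and possibly degenerate LP.

### 1.3. Roadmap

Sections 2 and 3 give the model and the gap. Section 4 constructs the estimates, Section 5 presents the algorithm, and Section 6 states its guarantees. Appendices A–D contain the whole proof of the main theorem. Section 7 and Appendix E treat the polylogarithmic bound and the lower bound.

## 2. Preliminaries

A CMDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a known discount factor $\gamma\in(0,1)$, a known initial distribution $\mu_1$, and an unknown transition kernel $P$. Each pair $(s,a)$ yields a random reward and $K$ random costs in $[0,1]$, with unknown means $r(s,a)$ and $c_k(s,a)$. The budgets $\alpha_1,\dots,\alpha_K$ are known.

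Policies are stationary and may be randomized. The occupancy measure, reward and excess costs of a policy $\pi$ are

$$
q_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a),\qquad v(\pi)=r^\top q_\pi,\qquad g_k(\pi)=c_k^\top q_\pi-\alpha_k .
$$

The optimal value is $V=\max\{v(\pi):g(\pi)\le0\}$. This is the normalization in the LP and the proofs of Jiang and Ye. Remark 2 covers unnormalized values.

**Assumption 1.** A query at $(s,a)$ returns a fresh sample of the reward, the costs and the next state.

**Assumption 2.** For a known $\zeta\in(0,1]$, some policy $\pi_0$ satisfies $g_k(\pi_0)\le-\zeta$ for all $k$.

Jiang and Ye assume positive budgets and a zero-cost action in every state. This gives Assumption 2 with $\zeta=\min\{1,\alpha_1,\dots,\alpha_K\}$.

As in their theorem, accuracy is measured in expectation over the run of the algorithm. An output $\hat\pi$ is *$\varepsilon$-accurate* if

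$$
V-\mathbb E\,v(\hat\pi)\le\varepsilon\quad\text{and}\quad \mathbb E\,g_k(\hat\pi)\le\varepsilon\quad\text{for all }k\in[K].
$$

Throughout, $0<\varepsilon\le1/3$.

### 2.1. Notations

The matrix $C$ has rows $c_k^\top$. For $J\subseteq[K]$, we write $C_J$ and $g_J$ for the rows and coordinates in $J$. A vector with no coordinates has norm zero. For $I\subseteq\mathcal S\times\mathcal A$, let $\Pi_I$ be the set of policies with $\pi(a|s)=0$ for all $(s,a)\notin I$. A bar marks a quantity computed in the empirical model.

## 3. Problem Reformulation and Overview of Our Approach

Let $B(s,(s',a))=\mathbf 1\{s=s'\}-\gamma P(s|s',a)$ and $\mu=(1-\gamma)\mu_1$. We use one standard fact (Altman 1999). The occupancy measures are exactly the vectors $q\ge0$ with $Bq=\mu$, and such a $q$ is generated by any policy with $\pi(a|s)\propto q(s,a)$ at the states of positive mass. Thus

$$
V=\max\{r^\top q:\ Cq\le\alpha,\ Bq=\mu,\ q\ge0\}. \tag{3}
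$$

If $\Pi_I$ is non-empty, it generates exactly the occupancy measures supported on $I$. Since each column of $B$ sums to $1-\gamma$, the equation $Bh=0$ implies $\mathbf 1^\top h=0$.

### 3.1. Characterization of Instance Hardness

We want to test whether some optimal policy uses only the pairs in $I$ and exhausts the budgets in $J$. Put $\Lambda=2/\zeta$ and

$$
p_J(\pi)=\max\Big\{0,\ \max_{k\in[K]}g_k(\pi),\ \|g_J(\pi)\|_\infty\Big\},\qquad 
\Phi(I,J)=\max_{\pi\in\Pi_I}\big\{v(\pi)-\Lambda p_J(\pi)\big\},
$$

with $\Phi(I,J)=-\infty$ if $\Pi_I$ is empty. The following lemma is proved in Appendix A.

**Lemma 1.** *For all $\pi$ and $J$, we have $v(\pi)-\Lambda p_J(\pi)\le V$. Equality holds if and only if $\pi$ is optimal and $g_J(\pi)=0$.*

Our gap is the smallest loss in a failed test, capped at one:

$$
\Delta=\min\Big(\{1\}\cup\{V-\Phi(I,J):\ \Phi(I,J)<V\}\Big).
$$

It is positive because there are finitely many tests. It is the analogue of $\delta_1$ in which slack variables may also be set to zero, and infeasibility is charged a finite price.

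### 3.2. Overview of Our Approach

We shrink $I$ and enlarge $J$ for as long as $\Phi(I,J)=V$. At the end, any further restriction loses at least $\Delta$. The remaining optimal solution must therefore be far from the boundary of the set of occupancy measures on $I$. Its binding costs can then be pushed in every available direction by a margin larger than the estimation error. Always pushing against the accumulated cost error keeps that error bounded on average, so the bias after $T$ rounds is $O(1/T)$.

## 4. Construct Estimates in CMDP

Query each pair $n$ times and form the empirical CMDP from the sample means and transition frequencies. Set

$$
\eta=\frac1{1-\gamma}\sqrt{\frac{\log\big(6|\mathcal S||\mathcal A|(K+1+2^{|\mathcal S|})/\varepsilon\big)}{2n}} .
$$

Let $\mathcal E$ be the event that $|\bar v(\pi)-v(\pi)|\le\eta$ and $\|\bar g(\pi)-g(\pi)\|_\infty\le\eta$ for all policies $\pi$ simultaneously.

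**Lemma 2.** *$\mathbb P(\mathcal E)\ge1-\varepsilon/3$.*

The proof is in Appendix B.

## 5. Algorithm Design

### 5.1. Optimal Basis Characterization on the True Problem

The *elimination* starts from $I=\mathcal S\times\mathcal A$ and $J=\emptyset$. It scans the pairs in a fixed order and deletes each from $I$ if $\Phi$ stays equal to $V$. It then scans the constraints and adds each to $J$ if $\Phi$ stays equal to $V$.

Call the result $(\mathcal I,\mathcal J)$. Neither operation can increase $\Phi$, so a rejected step would also be rejected at the end. Hence $\Phi(\mathcal I,\mathcal J)=V$, while

$$
\Phi(\mathcal I\setminus\{i\},\mathcal J)\le V-\Delta\quad(i\in\mathcal I),\qquad \Phi(\mathcal I,\mathcal J\cup\{k\})\le V-\Delta\quad(k\notin\mathcal J). \tag{4}
$$

Let $\pi^*$ attain $\Phi(\mathcal I,\mathcal J)$, and let $q^*=q_{\pi^*}$ have support $\mathcal I^*$. Define

$$
m=|\mathcal I^*|,\qquad \xi=\min_{i\in\mathcal I^*}q^*_i,\qquad Z=\{h:\ Bh=0,\ \operatorname{supp}h\subseteq\mathcal I^*\}.
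$$

The next lemma, proved in Appendix C, is the central step.

**Lemma 3.**

*(a) We have $q_\pi-q^*\in Z$ for every $\pi\in\Pi_{\mathcal I}$, and $|\mathcal I|-|\mathcal S|\le\min\{\dim Z,\,m-1\}$.*

*(b) The map $C_{\mathcal J}$ is injective on $Z$. If $h\in Z$ and $\|C_{\mathcal J}h\|_\infty\le\zeta\Delta/4$, then $q^*+h\ge0$.*

By part (b), the rows of $B$ and $C_{\mathcal J}$ have rank $m$ on the columns $\mathcal I^*$. So $q^*$ is an optimal corner point of (3), and $m\le|\mathcal S|+K$. Any $m$ of these rows that form a nonsingular matrix $A^*$ give an optimal basis in the sense of Jiang and Ye. Fix any such choice and let $\sigma^*=\sigma_{\min}(A^*)$.

The entries of $A^*$ lie in $[-1,1]$, so $\sigma^*\le\sqrt m$. Also

$$
\sigma^*\|h\|_2\le\|A^*h_{\mathcal I^*}\|_2\le\sqrt m\,\|C_{\mathcal J}h\|_\infty\qquad(h\in Z). \tag{5}
$$

Put $\rho=\max\{\zeta\Delta/4,\ \xi\sigma^*/\sqrt m\}$. Lemma 3(b) and (5) give

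$$
h\in Z,\ \ \|C_{\mathcal J}h\|_\infty\le\rho\quad\Longrightarrow\quad q^*+h=q_\pi\ \text{ for some }\pi\in\Pi_{\mathcal I}. \tag{6}
$$

**Remark 1.** Jiang and Ye delete a constraint whenever the LP value and the full rank are preserved. This can lose feasibility. Take one state, a null action of reward zero, and two actions of reward one. Impose $q_1\le0.6$, $q_2\le0.6$ and $q_1\le0.9$, in that order. Their Algorithm 1 deletes the null action and the first two constraints. The remaining equations give the infeasible point $(0.9,0.1)$. For this reason we tighten constraints instead of deleting them.

### 5.2. Characterize One Optimal Basis From Samples

> **Algorithm 1 (Elimination).**
> 1. Run the elimination with the test $\Phi(I,J)=V$ replaced by $\bar\Phi(I,J)\ge\bar\Phi(\mathcal S\times\mathcal A,\emptyset)-4\Lambda\eta$. Let $(I,J)$ be the result.
> 2. Let $\bar L=\{\bar C_Jh:\ \bar Bh=0,\ \operatorname{supp}h\subseteq I\}$ and $d=\dim\bar L$. Choose $D\subseteq J$ with $|D|=d$ such that
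> $$\|w\|_\infty\le2\|w_D\|_1\qquad\text{for all }w\in\bar L. \tag{7}$$

Step 2 discards redundant binding constraints. To see that $D$ exists, write a basis of $\bar L$ as the columns of a matrix. Choose $d$ independent rows whose absolute determinant no single row exchange can more than double. By Cramer's rule, every row is a combination of these with coefficients in $[-2,2]$, which gives (7).

### 5.3. Our Formal Algorithm

A *rollout* of $\pi$ starts from $\mu_1$, follows $\pi$ using the generative model, and stops after each query with probability $1-\gamma$. It returns the last observed cost vector minus $\alpha$, restricted to $D$. The last pair has law $q_\pi$, so the returned vector has mean $g_D(\pi)$.

> **Algorithm 2 (Greedy tracking).**
> 1. Obtain $I$ and $D$ from Algorithm 1. Set $y_1=0\in\mathbb R^D$.
> 2. For $t=1,\dots,T$, choose $\pi_t\in\arg\min_{\pi\in\Pi_I}y_t^\top\bar g_D(\pi)$. Obtain $X_t$ from a fresh rollout of $\pi_t$ and set $y_{t+1}=y_t+X_t$.
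> 3. Output $\hat\pi=\pi_t$ with probability $2(T-t)/(T(T-1))$.
>
> If the rollouts would use more than $2T/(1-\gamma)$ queries in total, stop and output any policy.

Each test in Algorithm 1 is an LP, and each $\pi_t$ solves an unconstrained MDP. The set $D$ can be found in polynomial time by row exchanges (Awerbuch and Kleinberg 2008).

## 6. Theoretical Analysis

All results of this section are proved in Appendix D. We take $n$ large enough that

$$
\eta\le\frac{\zeta\Delta}{64m},\qquad\text{and hence}\qquad \eta\le\frac{\rho}{16m}. \tag{8}
$$

### 6.1. High Probability Bound for the Elimination

**Theorem 1.** *Assume (8). On $\mathcal E$, Algorithm 1 returns $(I,J)=(\mathcal I,\mathcal J)$ and $d\le m-1$. Moreover:*

*(a) $\|C_{\mathcal J}h\|_\infty\le4\|C_Dh\|_1$ for all $h\in Z$;*

*(b) every $u\in\mathbb R^D$ with $\|u\|_1\le\rho/4$ equals $g_D(\pi)$ for some $\pi\in\Pi_{\mathcal I}$.*

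### 6.2. Bias Bound

**Theorem 2.** *Assume (8) and $T\ge2$, and condition on any first-phase data in $\mathcal E$. Then Algorithm 2, run without its query limit, satisfies*

$$
\|\mathbb E\,q_{\hat\pi}-q^*\|_1\le\frac{32\,m^{7/2}}{\xi(\sigma^*)^2(T-1)} .
$$

### 6.3. Sample Complexity Bounds

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 is $\varepsilon$-accurate whenever (8) holds and $T\ge1+96m^{7/2}/(\xi(\sigma^*)^2\varepsilon)$. With the smallest such $n$ and $T$, its number of queries is at most*

$$
O\left(\frac{\kappa\,|\mathcal S||\mathcal A|\log(1/\varepsilon)}{\Delta^2}+\frac{m^{7/2}}{\xi(\sigma^*)^2(1-\gamma)\,\varepsilon}\right),\qquad 
\kappa=\frac{m^2\big(|\mathcal S|+\log((K+1)|\mathcal A|)\big)}{(1-\gamma)^2\zeta^2},
$$

*where the implied constant is absolute.*

A factor like $\kappa$ is also implicit in (1): the identification condition of Jiang and Ye costs a factor $|\mathcal S|^2/((1-\gamma)\zeta)^2$, which their notation suppresses. As in their algorithm, the unknown instance parameters enter only through the two sample sizes.

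**Corollary 1.** *For every instance and every $\varepsilon\le\Delta^2/(\kappa|\mathcal S||\mathcal A|)$, the sample complexity bound (1) holds with an absolute constant.*

**Remark 2.** For the unnormalized values $v/(1-\gamma)$ and $g_k/(1-\gamma)$, replace $\varepsilon$ by $(1-\gamma)\varepsilon$. The flow rows of the visited states are independent on $\mathcal I^*$, so we may include them all in $A^*$. They sum to $(1-\gamma)\mathbf 1^\top$, so $\sigma^*\le(1-\gamma)\sqrt m$. Our leading term is then $O\big(m^4/(\xi(\sigma^*)^3(1-\gamma)\varepsilon)\big)$, which is still within (1).

## 7. Extensions

Both results below are proved in Appendix E. Neither is used in the proof of Theorem 3.

### 7.1. Polylogarithmic Sample Complexity

Theorem 1 also allows the bias to be halved repeatedly with fresh samples.

**Theorem 4.** *Under Assumptions 1 and 2, an $\varepsilon$-accurate policy can be obtained with*

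$$
O\left(\frac{\kappa\,|\mathcal S||\mathcal A|\log(1/\varepsilon)}{\Delta^2}+\frac{m^2\log^2(1/\varepsilon)}{(1-\gamma)\zeta^2\Delta^2}\right)
$$

*queries.*

In particular, for small $\varepsilon$ the bound (1) holds whichever optimal basis is used to define its parameters.

### 7.2. Necessity of Changing the Gap

Let $V_I$ be the value of (3) with $q$ supported on $I$, with $V_I=-\infty$ if this is infeasible. Let $V_{R,I}$ be the value when, in addition, only a set $R$ of the cost and flow rows is kept. The parameters in (1) are as follows:

- $\delta_1$ is the least positive value of $V-V_I$;
- $\delta_2$ is the least positive value of $V_{R,I}-V_I$;
- $\sigma_0$ is the least positive value of $\sigma_{\min}$ over the submatrices of the constraint matrix.

These parameters can miss a support that is only barely infeasible.

**Proposition 1.** *There is a constant $c>0$ such that, for every sufficiently small $\varepsilon$, there are two CMDPs with the following properties. Both have two states, two actions, one of which has zero cost, $\gamma=1/2$ and $\alpha=(0.3,0.3,0.9)$. Both have a unique optimal solution, $m=3$, and $\delta_1,\delta_2,\sigma_0,\sigma^*,\xi\ge c$. Any algorithm that is $\varepsilon$-accurate on both needs a budget of at least $c/\varepsilon^2$ queries.*

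So the restriction on $\varepsilon$ in Corollary 1 cannot be removed.

## 8. Concluding Remarks

The instance-dependent $1/\varepsilon$ rate for CMDPs follows from a ball certified by failed eliminations and a drift inequality. Like the original theorem, our guarantees concern expected performance, and they do not say that a single output is $\varepsilon$-feasible with high probability. We have not optimized the polynomial factors. We leave open whether one logarithm in Theorem 4 can be removed.

## Appendix A. Missing Proofs in Section 3

**Proof of Lemma 1.** Let $p=p_J(\pi)$. The mixture $(\zeta q_\pi+p\,q_{\pi_0})/(\zeta+p)$ is feasible for (3). Rewards are nonnegative, so $\zeta v(\pi)/(\zeta+p)\le V\le1$. Hence $v(\pi)\le V+p/\zeta$, that is,

$$v(\pi)-\Lambda p\le V-p/\zeta .$$

The left side therefore equals $V$ exactly when $p=0$ and $v(\pi)=V$. ∎

## Appendix B. Missing Proofs in Section 4

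**Proof of Lemma 2.** Put $u=(1-\gamma)\eta$. At each pair, apply Hoeffding's inequality to the $K+1$ means and to the probabilities of the $2^{|\mathcal S|}$ sets of next states. With probability at least $1-\varepsilon/3$, all these estimates are within $u$ of the truth. In particular, each transition law is estimated within total variation distance $u$.

Under any policy, the true and empirical trajectories can then be coupled so that they separate by time $t$ with probability at most $tu$. Each value therefore changes by at most $(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)u=\eta$. ∎

## Appendix C. Missing Proofs in Section 5

**Proof of Lemma 3.** By Lemma 1, $\pi^*$ is optimal and $g_{\mathcal J}(\pi^*)=0$. By (4), $\pi^*(a|s)>0$ for every $(s,a)\in\mathcal I$, and $g_k(\pi^*)<0$ for every $k\notin\mathcal J$.

(a) A policy in $\Pi_{\mathcal I}$ can reach only pairs that $\pi^*$ reaches, so $q_\pi-q^*\in Z$.

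Let $\mathcal S^*\ne\emptyset$ be the set of states visited by $\pi^*$. At any other state, $\pi^*$ can be made deterministic without changing $q^*$. By (4), such a state has exactly one action in $\mathcal I$. Hence $|\mathcal I|-|\mathcal S|=m-|\mathcal S^*|\le m-1$. The rows of $B$ outside $\mathcal S^*$ vanish on the columns $\mathcal I^*$, so $\dim Z\ge m-|\mathcal S^*|$.

(b) Fix a nonzero $h\in Z$ and put $\beta=\|C_{\mathcal J}h\|_\infty$. Consider the real $t$ for which $q^*+th$ is nonnegative and satisfies the constraints outside $\mathcal J$. They form a closed interval with $0$ in its interior, and it is bounded because $\mathbf 1^\top h=0$. For each such $t$, some $\pi^t\in\Pi_{\mathcal I}$ generates $q^*+th$, and

$$
v(\pi^t)-\Lambda p_{\mathcal J}(\pi^t)=V+t\,r^\top h-\Lambda|t|\beta .
$$

By Lemma 1 this is at most $V$ for both signs of $t$. Hence $|r^\top h|\le\Lambda\beta$.

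Now let $t>0$ be the right endpoint of the interval. There, either a constraint outside $\mathcal J$ is tight or a coordinate in $\mathcal I^*$ vanishes. In the second case $\pi^t$ gives probability zero to some pair of $\mathcal I$, since otherwise it would reach the same pairs as $\pi^*$. In both cases (4) applies to $\pi^t$, and

$$
V-\Delta\ \ge\ v(\pi^t)-\Lambda p_{\mathcal J}(\pi^t)\ \ge\ V-2\Lambda t\beta .
$$

So $t\beta\ge\Delta/(2\Lambda)=\zeta\Delta/4$. In particular $\beta>0$, which proves injectivity. If $\beta\le\zeta\Delta/4$, then $t\ge1$, and so $q^*+h\ge0$. ∎

## Appendix D. Missing Proofs in Section 6

### D.1. Proof of Theorem 1

On $\mathcal E$, every finite value of $\Phi$ is estimated within $(1+\Lambda)\eta\le2\Lambda\eta$. Since $8\Lambda\eta<\Delta$ by (8), each empirical test agrees with the exact one. So $(I,J)=(\mathcal I,\mathcal J)$.

Choosing one action of $\mathcal I$ per state gives a submatrix of $\bar B$ of the form $\mathrm{Id}-\gamma Q^\top$ with $Q$ stochastic. This submatrix is invertible, so $\bar B$ has rank $|\mathcal S|$ on the columns $\mathcal I$. By Lemma 3(a),

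$$
d\le|\mathcal I|-|\mathcal S|\le\min\{\dim Z,\ m-1\}.
$$

(a) By scaling, assume $\|C_{\mathcal J}h\|_\infty=\rho$. By (6), $q^*+h=q_\pi$ for some $\pi\in\Pi_{\mathcal I}$. The vector $w=\bar g_{\mathcal J}(\pi)-\bar g_{\mathcal J}(\pi^*)$ lies in $\bar L$ and is within $2\eta$ of $C_{\mathcal J}h$ in each coordinate. By (7) and (8),

$$
\rho\le2\eta+2\|w_D\|_1\le(2+4d)\eta+2\|C_Dh\|_1\le\rho/2+2\|C_Dh\|_1 .
$$

Hence $\|C_Dh\|_1\ge\rho/4$.

(b) By part (a) and Lemma 3(b), the map $C_D:Z\to\mathbb R^D$ is injective. Since $\dim Z\ge d$, it is onto. Choose $h\in Z$ with $C_Dh=u$. Part (a) gives $\|C_{\mathcal J}h\|_\infty\le\rho$, and (6) gives the required policy. ∎

### D.2. Proof of Theorem 2

By Theorem 1(b), some $\pi\in\Pi_{\mathcal I}$ has $y_t^\top g_D(\pi)=-\frac\rho4\|y_t\|_\infty$. Minimizing with $\bar g$ in place of $g$ loses at most $2\eta\|y_t\|_1\le\frac\rho8\|y_t\|_\infty$. Therefore $y_t^\top g_D(\pi_t)\le-\frac\rho8\|y_t\|_\infty$.

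For $k\in D$ we have $\alpha_k=c_k^\top q^*\in[0,1]$, so $\|X_t\|_2^2\le d$. Given the past, $X_t$ has mean $g_D(\pi_t)$. Expanding the square gives

$$
\mathbb E\|y_{t+1}\|_2^2\le\mathbb E\|y_t\|_2^2-\frac\rho4\,\mathbb E\|y_t\|_\infty+d .
$$

Summing over $t$ yields $\sum_{t=1}^T\mathbb E\|y_t\|_\infty\le4dT/\rho$.

Let $h=\mathbb E\,q_{\hat\pi}-q^*$, which lies in $Z$ by Lemma 3(a). Since $\sum_{t=1}^T(T-t)X_t=\sum_{t=1}^Ty_t$,

$$
C_Dh=\mathbb E\,g_D(\hat\pi)=\frac{2}{T(T-1)}\sum_{t=1}^T\mathbb E\,y_t,\qquad\text{so}\qquad\|C_Dh\|_1\le\frac{8d^2}{\rho(T-1)} .
$$

By (5) and Theorem 1(a),

$$
\|h\|_1\le\sqrt m\,\|h\|_2\le\frac{4m}{\sigma^*}\|C_Dh\|_1\le\frac{32\,m^3}{\sigma^*\rho(T-1)} .
$$

Substituting $\rho\ge\xi\sigma^*/\sqrt m$ completes the proof. ∎

### D.3. Proofs of Theorem 3 and Corollary 1

Rewards and costs lie in $[0,1]$, and there are three sources of error.

1. The event $\mathcal E$ fails with probability at most $\varepsilon/3$.
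2. On $\mathcal E$, and without the query limit, Theorem 2 bounds the expected reward loss and each expected excess cost by $\varepsilon/3$.
3. The rollout lengths are independent geometric variables with mean $1/(1-\gamma)$ and variance at most $1/(1-\gamma)^2$. By Chebyshev's inequality, the query limit is exceeded with probability at most $1/T\le\varepsilon/3$.

So the output is $\varepsilon$-accurate. The number of queries is at most $|\mathcal S||\mathcal A|n+2T/(1-\gamma)$, and (8) holds with $n=O(\kappa\log(1/\varepsilon)/\Delta^2)$. This proves Theorem 3.

For Corollary 1, the inequality $\sigma^*\le\sqrt m$ shows that the second term of (1) dominates both the second term of (2) and $\log(1/\varepsilon)/\varepsilon$. In the stated range of $\varepsilon$, the latter quantity dominates the first term of (2). ∎

## Appendix E. Missing Proofs in Section 7

### E.1. Proof of Theorem 4

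Run Algorithm 1 with the smallest $n$ satisfying (8), so that $\eta=\Theta(\zeta\Delta/m)$. Condition on data in $\mathcal E$. If $d=0$, then $Z=\{0\}$ and every policy in $\Pi_{\mathcal I}$ is optimal, so assume $d\ge1$.

*A family of mixtures.* For each $k\in D$, solve LPs to find $\pi_k^\pm\in\Pi_{\mathcal I}$ with $\|\bar g_D(\pi_k^\pm)\mp4d\eta\,e_k\|_\infty\le\eta$. These policies exist by Theorem 1(b), because $4d\eta\le\rho/4$. Outside $\mathcal E$, the algorithm outputs any policy if they do not exist.

For $x\in[-1,1]^D$, let *mixture $x$* select $\pi_k^\pm$ with probability $(1\pm x_k)/(2d)$. Let $G(x)$ be the mean of $g_D$ under this mixture. Then $G$ is affine and $\|G(x)-4\eta x\|_\infty\le2\eta$.

Hence the affine map $f(x)=x-G(x)/(4\eta)$ sends $[-1,1]^D$ into $[-\frac12,\frac12]^D$. Its linear part, $x\mapsto(f(x)-f(-x))/2$, has $\ell_\infty$ operator norm at most $1/2$. So $f$ has a fixed point $x^*$ in the cube, and $G(x^*)=0$. Since $C_D$ is injective on $Z$, mixture $x^*$ has mean occupancy measure $q^*$.

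*The iteration.* Let $b=\lceil\eta^{-2}\log(12/\varepsilon)\rceil$, $T=\lceil\log_2(6/\varepsilon)\rceil$ and $x_0=0$. Let $Y_t$ be the average of $b$ rollouts, each using a fresh draw from mixture $x_t$. Obtain $x_{t+1}$ by clipping $x_t-Y_t/(4\eta)$ to the cube. Output a draw from mixture $x_T$.

Before clipping, the new iterate is $f(x_t)+\omega$, where $\omega$ has conditional mean zero. Hoeffding's inequality gives $\mathbb P(|\omega_k|>u)\le2e^{-32b\eta^2u^2}$. Clipping moves coordinate $k$ by at most $(|\omega_k|-\frac12)_+$, whose mean is at most

$$
\int_{1/2}^\infty2e^{-32b\eta^2u^2}\,du\le e^{-8b\eta^2}\le\varepsilon/12 .
$$

Since $f$ is affine,

$$\|\mathbb Ex_{t+1}-x^*\|_\infty\le\tfrac12\|\mathbb Ex_t-x^*\|_\infty+\varepsilon/12 .$$

Consequently $\|\mathbb E\,q_{\hat\pi}-q^*\|_1\le\|\mathbb Ex_T-x^*\|_\infty\le\varepsilon/3$.

Finally, limit the rollouts to $\lceil2bT/(1-\gamma)\rceil$ queries. The limit is exceeded only if a binomial variable with mean at least $2bT$ is less than $bT$. By the Chernoff bound, this has probability at most $e^{-bT/4}\le\varepsilon/3$. Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

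### E.2. Proof of Proposition 1

*The instances.* There are two states, $\mu_1$ is uniform, and $\gamma=1/2$. The action *work* keeps the state and earns reward one. The action *idle* switches the state and has zero cost. All observations are independent Bernoulli variables.

In instance $M_1(\theta)$, idling has mean reward $\frac12-\theta$ in state 1 and $\frac12$ in state 2. Write $w_s$ and $\ell_s$ for the occupancies of work and idle in state $s$. The cost means and budgets are specified by the constraints

$$
\tfrac12w_1\le0.3,\qquad(\tfrac12+\theta)w_2\le0.3,\qquad w_1+w_2\le0.9 .
$$

The flow equations are

$$w_1+2\ell_1-\ell_2=\tfrac12,\qquad w_2+2\ell_2-\ell_1=\tfrac12,$$

and on their solutions the objective equals $\frac12+\frac12(w_1+w_2)-\theta\ell_1$. Instance $M_2(\theta)$ is the mirror image, with the two states and the first two costs exchanged. By symmetry, it suffices to bound the parameters of $M_1(\theta)$ for small $\theta>0$.

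*Feasible supports.* Every feasible point has $\ell_1+\ell_2\ge0.1$. If $\ell_2=0$, then $w_2\ge0.6$, which is infeasible. If $\ell_1=0$, the constraints force $(w_1,w_2,\ell_2)=(0.6,0.3,0.1)$. This point $q^*$ is the unique optimum, so $V=0.95$, $m=3$ and $\xi=0.1$.

There are thus five feasible sets $I$. The full set and $\mathcal I^*$ have value $0.95$. The other three contain both idle pairs and at most one work pair, and have value at most $0.8$. Hence $\delta_1\ge0.15$.

*Singular values.* Passing from $\theta=0$ to $\theta>0$ multiplies one row of the constraint matrix by $1+2\theta$. This preserves the rank of every submatrix and decreases no singular value. So $\sigma^*\ge\sigma_0$, and $\sigma_0$ is at least its value at $\theta=0$.

*The gap $\delta_2$.* Infeasible sets $I$ contribute no finite difference. Fix one of the five feasible sets $I$ and a row set $R$. Both $V_I(\theta)$ and $V_{R,I}(\theta)$ are nonincreasing in $\theta$. We show that, for small $\theta$, their difference is either bounded below or zero.

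Suppose first that $V_{R,I}(0)>V_I(0)$. Take a point of the relaxed LP at $\theta=0$ with value above $V_I(0)$. Move it slightly toward $q^*$ or the all-idle solution, choosing one that is supported on $I$. The second cost row, if kept, becomes slack. The new point is therefore feasible for all small $\theta$, and the difference stays bounded below.

Suppose next that $V_{R,I}(0)=V_I(0)$. If $I\supseteq\mathcal I^*$, then $V_{R,I}(\theta)\le0.95=V_I(\theta)$, so the difference stays zero.

Otherwise, the optimum for $I$ at $\theta=0$ is positive on all of $I$. Its tight rows are the two flow rows and, if work is allowed in state $s$, cost row $s$. Complementary slackness determines the dual solution of this restriction of (3) uniquely, with multiplier one on each tight row. The equality $V_{R,I}(0)=V_I(0)$ therefore forces $R$ to contain these rows. On $I$ they imply all the other rows for every $\theta\ge0$, so the difference again stays zero.

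There are finitely many pairs $(R,I)$, so $\delta_2$ is bounded below.

*The lower bound.* Take $\theta=100\varepsilon$. The two instances have the same transitions, so $\ell_1(\hat\pi)\in[0,1]$ is the same function of the output in both. Let $\mathbb E_j$ denote expectation under $M_j$.

Accuracy on $M_1$ gives $\mathbb E_1(w_1+w_2)\le0.9+\varepsilon$ and $\mathbb E_1v(\hat\pi)\ge0.95-\varepsilon$. Hence $\theta\,\mathbb E_1\ell_1\le1.5\varepsilon$, that is, $\mathbb E_1\ell_1\le0.015$. Symmetrically, $\mathbb E_2\ell_2\le0.015$. Since $\mathbb E_2(\ell_1+\ell_2)\ge0.1-\varepsilon$, we get $\mathbb E_2\ell_1\ge0.085-\varepsilon$.

For small $\varepsilon$, the two laws of the output are therefore at total variation distance at least $0.05$. Each query contributes $O(\theta^2)$ to their Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, $\Omega(\theta^{-2})=\Omega(\varepsilon^{-2})$ queries are needed. ∎
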